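# Minimax Errors for a Deep Neural Network beyond the Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint bounds for the approximation, estimation and optimization errors of trained networks are largely confined to the neural tangent kernel regime, where the hidden features hardly change. This paper proves such a bound in the mean field scaling, where they change by order one. We train the second but last layer of a deep random network of width $m$ by plain gradient descent on $N$ noisy samples on $\mathbb S^{d-1}$. For any Hölder smoothness $s>0$, logarithmically many steps yield the uniform error $m^{-a}+N^{-s/(2s+d-1)}$, up to logarithms. The rate in $N$ is minimax optimal, $m$ and $N$ are unrelated, and the target need not be small. The first result uses a Fourier input layer and has $a=s/(2s+2d-2)$. The second uses standard Gaussian weights and logarithmic depth.

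## 1 Introduction

We study regression with a deep fully connected network $f_\theta$ of width $m$. Given noisy samples $(x_j,y_j)$ of a function $f$ on the unit sphere, we apply gradient descent to

$$\mathcal L(\theta)=\frac1{2N}\sum_{j=1}^N|f_\theta(x_j)-y_j|^2. \tag{1}$$

We seek a bound for $f_\theta-f$ that accounts for finite width, finite data and finitely many steps, and that remains valid when training changes the hidden features substantially.

### 1.1 Literature Review

**Tangent Kernel Regime:** For large output scale, a network stays close to its linearization and is described by the neural tangent kernel (NTK) (Jacot et al., 2018; Chizat et al., 2019). Minimax rates are known in this regime for sufficiently wide shallow networks (Nitanda & Suzuki, 2021) and deep networks (Zhou et al., 2026a;b). Drews & Kohler (2022) likewise rely on inner weights that barely move.

Our starting point is the paper of Keene & Welper, who train the second but last layer and prove a bound $m^{-a}+N^{-c}$ with no relation between $m$ and $N$. They use the smoothness of the iterates as a complexity measure that does not see the network size. Their bound requires a kernel loss in place of (1), smoothness $s<1/2$, and an NTK coercivity condition that is unproven for their activations. They leave open the analysis of training once the NTK ceases to be relevant.

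**Feature Learning Regime:** In the mean field scaling, the features move by order one at every width (Mei et al., 2018; Chizat & Bach, 2018). General convergence results are qualitative or add noise to the gradient (Nitanda et al., 2022). Quantitative results without noise typically concern targets with low dimensional structure (Abbe et al., 2022).

Closest to our model are Chen et al. (2022a;b), who train a mean field layer on top of frozen random layers. They prove linear convergence of the training loss, at a speed given by the smallest eigenvalue of a sample Gram matrix. This does not yield a rate for the test error on a smoothness class.

**Localized Features:** Random Fourier layers (Rahimi & Recht, 2007; Tancik et al., 2020) and deep layers in the chaotic phase (Poole et al., 2016; Radhakrishnan et al., 2023) produce features with short correlation length. Javanmard et al. (2020) use narrow bump functions to turn the mean field dynamics of a shallow network into a local equation, and prove convergence for concave targets. We use locality in a related way.

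### 1.2 New Contributions

With $q=d-1$, the first main result gives, up to logarithmic factors,

$$\|f_{\theta^n}-f\|_{L_\infty}\lesssim e^{-c\gamma n}+m^{-\frac{s}{2s+2q}}+N^{-\frac{s}{2s+q}}, \tag{2}$$

for step size $\gamma$ and all steps $n$ up to a polylogarithmic training time.

**Feature Learning:** The bound holds uniformly for all output scales, from mean field to NTK and beyond. It needs no small target, gradient noise or regularization. To our knowledge, this is the first minimax rate on a smoothness class for plain gradient descent in a regime where the features and the tangent kernel provably change by order one.

**Least Squares Loss:** The errors in $m$ and $N$ decouple for the ordinary loss (1), for every $s>0$, with label noise and non-uniform sample density. No coercivity is assumed.

**Rates:** For $d=3$ and $s=1/2$, the squared error in (2) is $m^{-1/5}+N^{-1/3}$. The corresponding example of Keene & Welper has $m^{-0.0277}+N^{-0.0033}$. The settings differ: we use Hölder instead of Sobolev targets, and frozen layers whose resolution is matched to $m$ and $N$.

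### 1.3 Overview

Three arguments replace the linearization at the initial weights.

**Locality:** If the frozen features decorrelate at distance $1/K$, training near a point $x$ initially behaves as if the target were the constant $f(x)$. For constants of any admissible size, convergence follows from monotonicity.

**Smoothness:** Each neuron oscillates on the scale $1/K$, but at infinite width the residual is as smooth as the target. Indeed, rotating the data rotates the residual, so derivatives in $x$ are derivatives with respect to the data, and these are controlled by a stability estimate. Deriving regularity from invariance in this way is known for parabolic equations as the parameter trick (Angenent, 1990).

**Estimation:** Following Keene & Welper, we compare with an idealized iteration and bound the sample error of the gradients by smoothness. Only local smoothness on the scale $1/K$ is needed.

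## 2 Main Results

### 2.1 Setup

**Notations** Let $D=\mathbb S^{d-1}$ and $q=d-1\ge1$, and let $dx$ be the uniform probability measure. For functions, $\|\cdot\|$ is the supremum over all arguments. The space $C^s$ consists of restrictions to $D$ of functions on $\mathbb R^d$ with bounded derivatives up to order $\lceil s\rceil-1$, the highest of which are Hölder continuous with exponent $s-\lceil s\rceil+1$.

Constants $c,C$ and those in $\lesssim$, $\sim$, $O(\cdot)$ may depend on $d$, $s$, the activations and the bounds in Assumption 2.1. In Result I they may also depend on the depth. They never depend on $m,N,K,\alpha,\gamma$ or $n$.

**Network** The first layer is one of

$$\text{(F)}\quad\phi^1(x)=\sqrt{2/m}\,\cos(KW^0x+\vartheta),\qquad\qquad\text{(G)}\quad\phi^1(x)=m^{-1/2}\psi\big(W^0(x,1)/\sqrt2\big).$$

It is followed by

$$\phi^{\ell+1}=m^{-1/2}\psi(W^\ell\phi^\ell),\quad1\le\ell<L,\qquad f_\theta(x)=\frac{\alpha}{2m}\sum_{i=1}^{2m}a_i\,\sigma\big(w_i\cdot\phi^L(x)\big). \tag{3}$$

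The $W^\ell$ have $m$ rows and i.i.d. $\mathcal N(0,1)$ entries, and $\vartheta$ is uniform on $[0,2\pi]^m$. Only $\theta=(w_1,\dots,w_{2m})$ is trained. For $i\le m$ we set $a_i=1$ and $a_{i+m}=-1$, and draw $w_i^0=w_{i+m}^0\sim\mathcal N(0,I_m)$ independently, so that $f_{\theta^0}=0$.

The output scale $\alpha\ge1$ is arbitrary. The mean field scaling is $\alpha=1$, and the NTK scaling is $\alpha=\sqrt{2m}$.

**Activation Functions** The frozen activation $\psi$ is bounded with bounded derivatives of all orders, and $\mathbb E\psi(\xi)=0$, $\mathbb E\psi(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$. The trained activation $\sigma$ has bounded derivatives of all orders $\ge1$ and is of one of two types.

- *Rectifier:* there are $z_0$ and $\sigma_+>\sigma_-\ge0$ with $\dot\sigma\ge-\sigma_-$ on $\mathbb R$ and $\dot\sigma\ge\sigma_+$ on $[z_0,\infty)$. Examples are softplus, GELU and SiLU.
- *Sigmoid:* $\sigma$ is bounded and $\dot\sigma>0$. An example is $\tanh$.

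**Training** Let $G(\rho)=\mathbb E\psi(\xi)\psi(\xi')$ for standard normals with correlation $\rho$. The infinite width limit of $\hat\Sigma(x,y)=\phi^L(x)\cdot\phi^L(y)$ is

$$\Sigma(x,y)=G^{\circ(L-1)}\big(e^{-K^2|x-y|^2/2}\big)\ \text{ for (F)},\qquad\Sigma(x,y)=G^{\circ L}\big(1-\tfrac14|x-y|^2\big)\ \text{ for (G)}. \tag{4}$$

With $Z=\int\Sigma(x,y)\,dy$, we write the constant learning rate as

$$\theta^{n+1}=\theta^n-\gamma\,\frac{2m}{\alpha^2Z}\,\nabla\mathcal L(\theta^n). \tag{5}$$

### 2.2 Result I: Fourier Layer

**Assumption 2.1.** *Let $s>0$ and $B\ge1$.*

1. *The samples are i.i.d. and independent of the initial weights, with $|y_j|\le B$ and $\mathbb E[y_j\mid x_j]=f(x_j)$.*
2. *The $x_j$ have density $p\ge1/B$, and $\|f\|_{C^s},\|p\|_{C^s}\le B$.*
3. *If $\sigma$ is a sigmoid, then $\|f\|\le B_0$ for some $B_0<\frac12(\sup\sigma-\inf\sigma)$.*

For $\alpha=1$, the last item only asks that the target lie inside the range of the network.

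**Theorem 2.2.** *Let Assumption 2.1 hold, use the first layer (F) with any fixed depth $L\ge1$, and set*

$$\Delta=K^{-s}+\frac{K^q}{\sqrt m}+\sqrt{\frac{K^q}{N}}.$$

*There are $c,C>0$ such that the following holds for all $\alpha\ge1$, $K\ge C$ and $1/K\le\gamma\le c$. If $\Delta\le(\log K)^{-C}$, then with probability at least $1-1/K$*

$$\|f_{\theta^n}-f\|\le Ce^{-c\gamma n}+(\log K)^C\Delta\qquad\text{for all }n\le(\log K)^2/\gamma. \tag{6}$$

The proof is in Section C.3. The exponential is the optimization error. The first two terms of $\Delta$ are the approximation error, and the third is the estimation error.

**Remark 2.3.** For any sufficiently large $m$ and $N$, choose $K=\min\{m^{1/(2s+2q)},N^{1/(2s+q)}\}$. Then $\Delta\le3K^{-s}$, so (6) applies and gives (2). For constant $\gamma$, the final error is reached after $O(\log K)$ steps. The rate $N^{-s/(2s+q)}$ is the minimax rate for noisy regression in dimension $q$ (Stone, 1982). It is attained, up to logarithms, for all $m\ge N^{(2s+2q)/(2s+q)}$.

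### 2.3 Result II: Standard Gaussian Weights

Depth can replace the large weights in (F). Let $\chi=G'(1)$, which exceeds one because $\psi$ is not linear, and assume

$$G'(0)\,\chi^d<1. \tag{7}$$

For example, if $\psi(z)$ is the normalized multiple of $\sin(tz)$, then $G(\rho)=\sinh(t^2\rho)/\sinh(t^2)$, and (7) holds once $t$ exceeds a constant depending on $d$.

**Theorem 2.4.** *Let Assumption 2.1 and (7) hold, use the first layer (G), and define $K=\chi^{L/2}$. There is a $\beta\ge0$, depending only on $\psi$, such that the statement of Theorem 2.2 holds with constants independent of $L$ and*

$$\Delta=K^{-s}+\frac{K^{q+\beta}}{\sqrt m}+\sqrt{\frac{K^q}{N}}.$$

As in Remark 2.3, a suitable depth $L\sim\log\min\{m,N\}$ gives the error $m^{-s/(2s+2q+2\beta)}+N^{-s/(2s+q)}$, up to logarithms.

### 2.4 Feature Learning

Let $\Theta_\theta(x)=2m|\nabla_\theta f_\theta(x)|^2/|\phi^L(x)|^2$ be the normalized diagonal of the tangent kernel.

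**Proposition 2.5.** *Let $\alpha=1$. For all $x$ and $n$,*

$$\frac1{2m}\sum_i\big|\sigma(w_i^n\cdot\phi^L(x))-\sigma(w_i^0\cdot\phi^L(x))\big|\ge|f_{\theta^n}(x)|.$$

*If $\sigma=\tanh$, then also $\Theta_{\theta^n}(x)\le1-f_{\theta^n}(x)^2$.*

*Proof.* The first claim follows from $f_{\theta^0}=0$ and the triangle inequality. For the second, $\Theta_\theta$ is the average over the neurons of $\dot\sigma^2\le1-\sigma^2$, and the average of $\sigma^2$ is at least $f_\theta^2$. ∎

By (6), the trained features at $x$ therefore differ from the initial ones by at least $|f(x)|-o(1)$ on average, at every width. For $\tanh$, the initial value $\Theta_{\theta^0}(x)$ tends in probability to $\mathbb E\cosh^{-4}\xi\ge\mathbb Ee^{-2\xi^2}>0.44$. Where $|f(x)|\ge0.9$, the tangent kernel thus loses more than half of its size during training.

### 2.5 Sketch of Proof

At infinite width and sample size, the residual $\kappa^n$ is updated by the current tangent kernel $\Gamma^n$. This kernel changes, but it remains concentrated on $|x-y|\lesssim1/K$. If its row integrals are at least $c>0$, then

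$$\|\kappa^{n+1}\|\le(1-c\gamma)\|\kappa^n\|+C\gamma K^{-1}\operatorname{Lip}(\kappa^n)+C\gamma^2\|\kappa^n\|^2.$$

Comparison with constant targets bounds the row integrals from below. It also shows that the residual decays during an initial phase, in which essentially all feature movement takes place.

Decay of the residual implies stability of the iteration. By rotation invariance, stability bounds the derivatives of $\kappa^n$ of some order $r\ge s$ by $K^{r-s}$, up to logarithms. Interpolation then bounds the Lipschitz term by a small multiple of $\|\kappa^n\|$ plus $K^{-s}$, again up to logarithms. Hence the decay continues, and the argument closes by induction.

Appendix A carries this out. Appendix B applies the same stability estimate to finite $m$ and $N$, and Appendix C verifies the properties of the frozen layers.

### 2.6 Extensions

**Training of all Layers** As in Keene & Welper, only one non-convex layer is trained. The proof uses that the features entering this layer stay localized, which we have not shown when earlier layers move.

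**Approximation Rate** The exponent of $m$ is not claimed to be optimal. It comes from an entrywise bound for $\hat\Sigma-\Sigma$.

**Other Activations** The shape of $\sigma$ enters only in Lemma A.2. The theorems hold for any activation with bounded derivatives that fits constants in the sense of that lemma.

## 3 Conclusion

A unified error analysis does not require a constant tangent kernel. With localized frozen features, gradient descent converges for large targets and reaches the minimax rate at every output scale, including those at which features are learned. The residual stays smooth by symmetry, however far the features move. Since kernel methods are already minimax optimal on Hölder classes, the results do not show an advantage of feature learning. That question, and the case of a fixed feature kernel, are not settled here.

## A Gradient Descent Convergence

Throughout the appendices, $K$ is sufficiently large, $\gamma$ is sufficiently small, $T=(\log K)^2$, and all steps satisfy $n\le T/\gamma$. Constant factors may be absorbed into powers of $T$.

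### A.1 Convergence Result

A *patch* is a cap $Q$ of geodesic radius $1/K$. Normal coordinates at its center, dilated by $K$, identify it with the unit ball of $\mathbb R^q$. Let $\|v\|_Q$ be the $C^d$ norm in these coordinates and $\|v\|_*=\sup_Q\|v\|_Q$.

A rotation invariant, positive semidefinite kernel $\Sigma\ge0$ with $\Sigma(x,x)=1$ is *localized* if

$$\Sigma(x,y)\ge e^{-CK^2|x-y|^2}\ \text{ for }|x-y|\le1,\qquad\|\Sigma(x,\cdot)\|_Q\lesssim\big(1+K\operatorname{dist}(x,Q)\big)^{-2d}. \tag{8}$$

Then $Z\sim K^{-q}$. We set $k=\Sigma/Z$ and $\mathcal K_\mu v=\int k(\cdot,y)v(y)\,\mu(dy)$, and write $\mathcal K$ if $\mu=dx$. A positive measure is *spread* if $\mu(Q)\lesssim K^{-q}$ for all patches. For spread $\mu$, summing (8) over a covering by patches gives

$$\int k(x,y)(1+K|x-y|)^d\,\mu(dy)\lesssim1,\qquad\|\mathcal K_\mu v\|_*\lesssim\|v\|. \tag{9}$$

An idealized neuron is a pair $\omega=(a,z)\in\{\pm1\}\times C(D)$. Under $\mathbb E_\omega$, the sign $a$ is uniform and $z$ is an independent centered Gaussian process with covariance $\Sigma$. Its paths are continuous, since (8) implies $\mathbb E|z(x)-z(y)|^2\lesssim K^2|x-y|^2$. Suppressing $\omega$ and $x$, define

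$$S(u)=a\alpha\big[\sigma(z(x)+au/\alpha)-\sigma(z(x))\big],\qquad S'(u)=\dot\sigma(z(x)+au/\alpha).$$

Uniformly in $\alpha\ge1$, each partial derivative of $S$ in $(z(x),u)$ that involves $u$ is bounded. The others, including $S$ itself, are $O(|u|)$.

The idealized iteration for functions $h^n(\omega,x)$ is $h^0=0$ and

$$\kappa^n=\mathbb E_\omega S(h^n)-f,\qquad b^n=S'(h^n),\qquad h^{n+1}=h^n-\gamma\,\mathcal K[p\,\kappa^nb^n]. \tag{10}$$

In this appendix, $f$ and $p$ are smooth functions on $\mathbb R^d$ with $p\sim1$ on $D$ and

$$\|\nabla^\nu f\|+\|\nabla^\nu p\|\lesssim\Lambda^\nu,\quad0\le\nu\le r,\qquad r=\max\{2,\lceil s\rceil\},\quad\Lambda=K^{1-s/r}. \tag{11}$$

For a sigmoid we also assume $|f|\le B_1<\frac12(\sup\sigma-\inf\sigma)$ on $D$.

**Theorem A.1.** *For a localized kernel and data as above, $\|\kappa^n\|\le Ce^{-c\gamma n}+T^CK^{-s}$.*

We record three facts. First, by (9),

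$$\sup_\omega\|h^{n+1}-h^n\|_*+\|b^{n+1}-b^n\|\lesssim\gamma\|\kappa^n\|. \tag{12}$$

Second, with $\Gamma^n(x,y)=k(x,y)\,\mathbb E_\omega[b^n(x)b^n(y)]$, Taylor's formula gives

$$\kappa^{n+1}(x)=\kappa^n(x)-\gamma\int\Gamma^n(x,y)\kappa^n(y)p(y)\,dy+O(\gamma^2\|\kappa^n\|^2). \tag{13}$$

We write $\lambda^n(x)=\int\Gamma^n(x,y)p(y)\,dy$, which is bounded.

Third, let $R$ be a rotation and indicate the data in brackets. Since $k$ and the law of $z$ are invariant, induction shows

$$h^n[f\circ R,p\circ R](a,z\circ R,x)=h^n[f,p](a,z,Rx),\qquad\kappa^n[f\circ R,p\circ R]=\kappa^n[f,p]\circ R. \tag{14}$$

### A.2 Constant Data

**Lemma A.2.** *There is a $c_0>0$ such that, for constant $f$ and $p$ and all $n$, we have $\lambda^n\ge c_0$ and $|\kappa^n|\le|f|e^{-c_0\gamma n/2}$.*

*Proof.* By (14), $\kappa^n$, $\lambda^n$ and $\mathbb E_\omega(\mathcal Kb^n)^2$ do not depend on $x$. Suppose that $\kappa^0,\dots,\kappa^n$ lie between $-f$ and $0$. We show that $\lambda^n\ge c_0$. Then (13) gives $\kappa^{n+1}=(1-\gamma\lambda^n+O(\gamma^2))\kappa^n$ with a factor in $[0,1-c_0\gamma/2]$, and the lemma follows by induction.

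The operator $\mathcal K$ is positive semidefinite on $L_2(dx)$ with norm one. Therefore, for every $x_0$,

$$\lambda^n=p\,\mathbb E_\omega\langle b^n,\mathcal Kb^n\rangle\ge p\,\mathbb E_\omega\big[(\mathcal Kb^n)(x_0)^2\big]. \tag{15}$$

Let $a_*$ be the sign of $f$, with $a_*=1$ if $f=0$. For $l<n$, the preactivations $g^l=z+ah^l/\alpha$ satisfy

$$g^{l+1}=g^l+aa_*\,\frac{\gamma p|\kappa^l|}{\alpha}\,\mathcal K[\dot\sigma(g^l)]. \tag{16}$$

*Rectifiers.* Choose $\varepsilon>0$ with $c_+:=(\frac12-\varepsilon)\sigma_+-(\frac12+\varepsilon)\sigma_->0$. Let $A$ be the cap of radius $M/K$ around $x_0$. We claim that $\mathcal K1_A\ge\frac12-\varepsilon$ on $A$ if $M$ is a large constant.

By (9), for some constant $M_0$ the radial probability density $k(x,\cdot)$ has mass at most $\varepsilon$ beyond distance $M_0/K$. For $x\in A$, the set $A$ contains a cap of radius $M/(2K)$ with $x$ on its boundary. If $M_0\ll M\ll K$, this cap contains at least a fraction $(1-\varepsilon)/2$ of each geodesic sphere around $x$ of radius at most $M_0/K$. This proves the claim.

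Consequently, $g\ge z_0$ on $A$ implies $\mathcal K[\dot\sigma(g)]\ge c_+$ on $A$. By (16), a neuron with $a=a_*$ and $z\ge z_0$ on $A$ keeps $g^l\ge z_0$ on $A$ for all $l\le n$. It therefore has $(\mathcal Kb^n)(x_0)\ge c_+$.

Such neurons have probability $\gtrsim1$. To see this, write $z=\Sigma(\cdot,x_0)z(x_0)+z'$, where $z'$ is independent of $z(x_0)$. Dudley's inequality gives $\mathbb E\sup_A|z'|\lesssim1$, and $\Sigma(\cdot,x_0)\gtrsim1$ on $A$ by (8). It thus suffices that $\sup_A|z'|$ is at most twice its mean and that $z(x_0)$ exceeds a constant. Now (15) gives $\lambda^n\gtrsim1$.

*Sigmoids.* Fix $x$, and let $g_\uparrow,g_\downarrow$ be the values of $g^n(x)$ for $a=a_*$ and $a=-a_*$, with the same $z$. By (16), $g_\downarrow\le z(x)\le g_\uparrow$. Moreover,

$$\mathbb E[\sigma(g_\uparrow)-\sigma(g_\downarrow)]=\tfrac2\alpha|\kappa^n+f|\le2B_1.$$

Choose constants $M$ and $\varepsilon>0$ with $2B_1\le(1-2\varepsilon)(\sigma(M)-\sigma(-M))$ and $\Pr[|z(x)|>M]\le\varepsilon$. By Markov's inequality, $\Pr[g_\uparrow>M,\ g_\downarrow<-M]\le1-2\varepsilon$. So with probability at least $\varepsilon$, one of $g_\uparrow,g_\downarrow$ lies in $[-M,M]$. Hence $\mathbb E_\omega b^n(x)\ge\frac\varepsilon2\min_{[-M,M]}\dot\sigma$ for all $x$. By (15) and Jensen's inequality, $\lambda^n\gtrsim1$. ∎

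### A.3 Stability

A direct Gronwall estimate would lose a factor $e^{CT}$. The next lemma loses only a power of $T$. It uses slowly varying weights in the manner of Combes & Thomas (1973).

**Lemma A.3.** *Let $\mu$ be spread and let $\mathbb E$ be the expectation on any probability space $\Omega$. Let $b^n,c^n,e^n$ be bounded measurable functions on $\Omega\times D$, and let $n_*\le T/\gamma$. Assume, for $n<n_*$,*

$$\|b^n\|\lesssim1,\qquad\|c^n\|+\gamma^{-1}\|b^{n+1}-b^n\|\le\varepsilon_n,\qquad\sum_{n<n_*}\gamma(1+\gamma n)\varepsilon_n\lesssim1.$$

*If $u^0=0$ and*

$$u^{n+1}=u^n-\gamma\,\mathcal K_\mu\big[b^n\,\mathbb E(b^nu^n)+c^nu^n\big]+\gamma e^n, \tag{17}$$

*then $\max_{n\le n_*}\|u^n\|\le T^C\bar e$, where $\bar e=\max_{n<n_*}\|e^n\|$.*

*Proof.* Fix $x_0$, and let $w(x)=(1+K|x-x_0|/T)^{-d}$ and $|v|_w=\|wv\|_{L_2(\mu)}$. Then

$$|1|_w\lesssim(T/K)^{q/2},\qquad\Big|\frac{w(x)}{w(y)}-1\Big|\le\frac dT(1+K|x-y|)^d.$$

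By (9) and the Schur test, $\mathcal K_\mu$ is bounded in $|\cdot|_w$.

Let $H^n$ be the operator on $L_2(\mu)$ with kernel $k(x,y)\mathbb E[b^n(x)b^n(y)]$. It is bounded and positive semidefinite, so $I-\gamma H^n$ has norm at most one. The Schur test also shows that $wH^nw^{-1}-H^n$ has norm $O(1/T)$. Hence

$$|(I-\gamma H^n)v|_w\le(1+C\gamma/T)|v|_w.$$

The functions $v^n=\mathbb E(b^nu^n)$ satisfy

$$v^{n+1}=(I-\gamma H^n)v^n-\gamma\mathbb E\big[b^n\mathcal K_\mu(c^nu^n)\big]+\gamma\mathbb E[b^ne^n]+\mathbb E\big[(b^{n+1}-b^n)u^{n+1}\big].$$

Set $E=\bar e\,|1|_w$, $U_n=\sup_\omega|u^n|_w$ and $V_n=E+\max_{l\le n}|v^l|_w$. From (17),

$$U_{n+1}\le(1+C\gamma\varepsilon_n)U_n+C\gamma V_n.$$

Since $\sum\gamma\varepsilon_n\lesssim1$, this gives $U_n+U_{n+1}\lesssim(1+\gamma n)V_n$. The recursion for $v^n$ then yields

$$V_{n+1}\le\big(1+C\gamma/T+C\gamma(1+\gamma n)\varepsilon_n\big)V_n+C\gamma E.$$

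Therefore $V_n\lesssim TE$ and $U_n\lesssim T^2E$.

Finally, (8) and Cauchy–Schwarz give $|\mathcal K_\mu v(x_0)|\lesssim K^{q/2}|v|_w$. Summing (17) at $x_0$, we obtain

$$|u^n(\omega,x_0)|\lesssim K^{q/2}T^2E+T\bar e\lesssim T^{2+q/2}\bar e.\qquad∎$$

### A.4 Smoothness

**Lemma A.4.** *Assume that the residuals of (10) satisfy*

$$\max_{l\le n}\|\kappa^l\|+\sum_{l\le n}\gamma(1+\gamma l)\|\kappa^l\|\lesssim1. \tag{18}$$

*Then, for every $M\ge1$,*

$$K^{-1}\operatorname{Lip}(\kappa^n)\lesssim M^{-1}\|\kappa^n\|+M^{r-1}T^CK^{-s}.$$

*Proof.* Let $R_t$ be the rotation by the angle $t$ in a fixed plane. Let $h_t^l,\kappa_t^l$ solve (10) for the data $f_t=f\circ R_t$ and $p_t=p\circ R_t$. They are smooth in $t$ with respect to the supremum norm, because the $u$-derivatives of $S$ are bounded. By (14), condition (18) holds for every $t$. We claim that

$$\|\partial_t^\nu h_t^l\|+\|\partial_t^\nu\kappa_t^l\|\le T^C\Lambda^\nu,\qquad1\le\nu\le r,\quad l\le n. \tag{19}$$

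Differentiate (10) $\nu$ times. Then $u^l=\partial_t^\nu h_t^l$ solves (17) with

$$\mu=p_t\,dx,\qquad b^l=S'(h_t^l),\qquad c^l=\kappa_t^lS''(h_t^l).$$

The forcing $e^l$ is $\mathcal K$ applied to a finite sum of products, some of whose factors are averaged over $\omega$. Apart from bounded coefficients, the factors are $t$-derivatives of $f_t$, $p_t$ and $h_t^l$ whose orders sum to $\nu$. Those of $h_t^l$ have order less than $\nu$.

By (11) and induction on $\nu$, we have $\|e^l\|\le T^C\Lambda^\nu$. By (12) and (18), Lemma A.3 applies with $\varepsilon_l=C\|\kappa^l\|$ and bounds $u^l$. The chain rule then bounds $\partial_t^\nu\kappa_t^l$, which proves (19).

By (14), $\kappa_t^n(x)=\kappa^n(R_tx)$. So along every great circle, the $r$-th derivative of $\kappa^n$ is at most $T^C\Lambda^r=T^CK^{r-s}$. The Landau–Kolmogorov inequality (D1) with $\tau=M/K$ completes the proof. ∎

### A.5 Proof of Theorem A.1

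*Initial phase.* Fix $x_0$, and mark by a bar the solution of (10) for the constant data $f(x_0)$, $p(x_0)$. Let

$$\rho(x)=1+K|x-x_0|,\qquad E_n=\|(h^n-\bar h^n)/\rho\|+K^{-s/r}.$$

By (11), $|f-f(x_0)|+|p-p(x_0)|\lesssim K^{-s/r}\rho$. Since $\bar\kappa^n$ is bounded,

$$|\kappa^n-\bar\kappa^n|+|b^n-\bar b^n|+|p\kappa^nb^n-\bar p\bar\kappa^n\bar b^n|\lesssim E_n\rho.$$

By (9), $\mathcal K\rho\lesssim\rho$. Hence $E_{n+1}\le(1+C\gamma)E_n$, and

$$|\kappa^n(x_0)-\bar\kappa^n|+|\lambda^n(x_0)-\bar\lambda^n|\lesssim e^{C\gamma n}K^{-s/r}.$$

Let $n_1=\lfloor c_1\log K/\gamma\rfloor$ with $c_1>0$ small. For $n\le n_1$, the right hand side is at most $K^{-s/(2r)}e^{-c_0\gamma n/2}$. Since $x_0$ is arbitrary, Lemma A.2 gives

$$\|\kappa^n\|\le C_1e^{-c_0\gamma n/2},\qquad\lambda^n\ge\tfrac34c_0,\qquad n\le n_1. \tag{20}$$

*Later steps.* We prove by induction that

$$\|\kappa^n\|\le C_1e^{-c_0\gamma n/4}+T^{C_2}K^{-s}, \tag{21}$$

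with $C_2$ chosen below. Suppose that (21) holds up to some $n\ge n_1$. For large $K$, it implies (18) with a constant independent of $C_2$.

By (12) and (21), $\|b^n-b^{n_1}\|\lesssim\sum_{l=n_1}^{n}\gamma\|\kappa^l\|$, which tends to zero as $K\to\infty$. So does $\|\kappa^n\|$. In particular, (20) gives $\lambda^n\ge c_0/2$.

In (13), write $\kappa^n(y)=\kappa^n(x)+[\kappa^n(y)-\kappa^n(x)]$ and use (9) to obtain

$$\|\kappa^{n+1}\|\le(1-\tfrac12c_0\gamma)\|\kappa^n\|+C\gamma K^{-1}\operatorname{Lip}(\kappa^n)+C\gamma^2\|\kappa^n\|^2.$$

Lemma A.4, with a large constant $M$, turns this into

$$\|\kappa^{n+1}\|\le(1-\tfrac14c_0\gamma)\|\kappa^n\|+\gamma T^{C_3}K^{-s},$$

where $C_3$ does not depend on $C_2$. With $C_2=C_3+1$, this gives (21) for $n+1$. ∎

## B Sampling

We return to the data $f,p$ of Assumption 2.1. Convolve their extensions to $\mathbb R^d$ with a smooth, compactly supported kernel of width $1/K$, unit integral and vanishing moments of orders $1,\dots,\lceil s\rceil$. The results $\tilde f,\tilde p$ satisfy

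$$\|f-\tilde f\|+\|p-\tilde p\|\lesssim K^{-s},\qquad\|\nabla^\nu\tilde f\|+\|\nabla^\nu\tilde p\|\lesssim K^{\max\{0,\nu-s\}}\le\Lambda^\nu,\quad\nu\le r.$$

They are thus admissible in Appendix A. From now on, $h^n,\kappa^n$ solve (10) for $\tilde f,\tilde p$. By Theorem A.1, condition (18) holds for all $n\le T/\gamma$, and (12) gives $\sup_\omega\|h^n\|_*\lesssim1$.

Let $\Sigma$ be localized, $\gamma\ge1/K$, $m\ge K$ and $N\ge TK^q$. We condition on the frozen layers and assume

$$\operatorname{Lip}(\phi^L)\le K^C,\qquad\|\hat\Sigma-\Sigma\|\le\delta,\qquad\text{for some }\delta\ge\sqrt{\log m/m}. \tag{22}$$

We abbreviate $\eta=\sqrt{TK^q/N}$.

### B.1 Concentration

**Lemma B.1.** *Let $\zeta$ be a fixed measurable function with $|\zeta(x_1,y_1)|\lesssim1$. With probability at least $1-CK^qe^{-T}$, for all $x\in D$ and all $v\in C^d(D)$,*

$$\Big|\frac1N\sum_jk(x,x_j)\zeta(x_j,y_j)v(x_j)-\mathbb E\big[k(x,x_1)\zeta(x_1,y_1)v(x_1)\big]\Big|\lesssim\eta\,\|v\|_*.$$

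*Proof.* The patches $Q$ around a maximal $1/K$-separated set cover $D$, and there are $O(K^q)$ of them. Choose a partition of $D$ into measurable sets $Q'\subset Q$.

Let $\mathcal H_Q$ be the dual of the Sobolev space $H^d$ on $Q$, in the dilated coordinates. Point evaluations are bounded because $d>q/2$. So the random elements $\zeta(x_j,y_j)1_{Q'}(x_j)\delta_{x_j}$ of $\mathcal H_Q$ have norm $O(1)$ and second moment $O(K^{-q})$. By (D2), with the stated probability, all their empirical means are within $O(K^{-q}\eta)$ of their expectations.

Test with $k(x,\cdot)v$. By (8), its $H^d$ norm on $Q$ is $\lesssim K^q(1+K\operatorname{dist}(x,Q))^{-2d}\|v\|_*$. Summing over $Q$ gives the claim. ∎

The function $h^n(\omega,\cdot)$ is defined for every continuous $z$. We may thus evaluate it at the actual initial neurons $\omega_i=(a_i,w_i^0\cdot\phi^L)$. We write $h_i^n$, $b_i^n$ and $S_i$ for the corresponding functions.

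**Lemma B.2.** *With probability at least $1-K^{-2}$, for all $n\le T/\gamma$,*

$$\Big\|\frac1{2m}\sum_iS_i(h_i^n)-(\tilde f+\kappa^n)\Big\|\lesssim\delta.$$

*Proof.* Fix $a,x,n$, and regard $\Phi(z)=S(h^n)(a,z,x)$ as a function of $z$, with the residuals $\kappa^l$ held fixed. We first compare its expectations under the covariances $\hat\Sigma$ and $\Sigma$.

Replace the integral in the update of $h^l$ by a fine Riemann sum. Then $\Phi$ depends on finitely many values $z_\iota$ of $z$. Let $A_l$ and $A_l'$ be the maxima, over the nodes and $x$, of $\sum_\iota|\partial_\iota h^l|$ and $\sum_{\iota,\iota'}|\partial_\iota\partial_{\iota'}h^l|$. The chain rule gives

$$A_{l+1}\le A_l+C\gamma\|\kappa^l\|(1+A_l),\qquad A'_{l+1}\le A'_l+C\gamma\|\kappa^l\|\big((1+A_l)^2+A'_l\big).$$

By (18), $h^l$, $A_l$ and $A_l'$ are bounded. Hence $|\Phi|+\sum|\partial_\iota\partial_{\iota'}\Phi|\lesssim1$, uniformly in the Riemann sum. By (D3), the two expectations differ by $O(\delta)$. For continuous $z$ the Riemann sums converge, and dominated convergence gives the same bound for the original $\Phi$.

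The average in the lemma is therefore a mean of $m$ bounded i.i.d. terms, one per pair of neurons, with expectation $\tilde f(x)+\kappa^n(x)+O(\delta)$.

By (D4), except with probability $e^{-m/2}$, the matrix with rows $w_1^0,\dots,w_m^0$ has norm at most $3\sqrt m$. Then (22) shows that the average is $K^C$-Lipschitz in $x$. The same holds for $\tilde f+\kappa^n=\mathbb E_\omega S(h^n)$. Hoeffding's inequality, with a union bound over an $m^{-C}$-net and the at most $TK+1$ steps, completes the proof. ∎

### B.2 Convergence

**Theorem B.3.** *Let $\epsilon=K^{-s}+K^q\delta+\eta$. If $\epsilon\le T^{-C}$ for a sufficiently large $C$, then with probability at least $1-1/(2K)$*

$$\|f_{\theta^n}-f\|\le Ce^{-c\gamma n}+T^C\epsilon,\qquad n\le T/\gamma.$$

*Proof.* Set $\hat h_i^n=a_i\alpha(w_i^n-w_i^0)\cdot\phi^L$ and $\hat k=\hat\Sigma/Z$. Then $\|\hat k-k\|\lesssim\epsilon$. By (3), (5) and $f_{\theta^0}=0$,

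$$f_{\theta^n}=\frac1{2m}\sum_iS_i(\hat h_i^n),\qquad\hat h_i^{n+1}=\hat h_i^n-\frac\gamma N\sum_j\hat k(\cdot,x_j)\big(f_{\theta^n}(x_j)-y_j\big)S_i'(\hat h_i^n)(x_j). \tag{23}$$

*The good event.* We assume the conclusion of Lemma B.2, and that of Lemma B.1 for $\zeta=1$. Taking $v=1$ and using the lower bound in (8), we see that the empirical measure $\mu_N$ of the $x_j$ is spread.

The functions

$$\zeta_{i,1}^n(x,y)=\big(\kappa^n(x)+f(x)-y\big)\,b_i^n(x),\qquad\zeta_{i,2}^n(x,y)=\big(f(x)-y\big)\,S_i''(h_i^n)(x)$$

are bounded and independent of the samples. Let $I$ be the set of neurons for which Lemma B.1 holds with both functions and all $n\le T/\gamma$. Each neuron lies outside $I$ with probability at most $CTK^{q+1}e^{-T}\le K^{-s-2}$. By Markov's inequality, except with probability $K^{-2}$, at most a fraction $K^{-s}$ of the neurons lies outside $I$. All these events hold together with probability at least $1-1/(2K)$.

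*Induction hypothesis.* Let $\mathbb E_I$ be the average over $I$, and set

$$u_i^n=\hat h_i^n-h_i^n,\qquad U_n=\max_{l\le n}\max_{i\in I}\|u_i^l\|,\qquad C_0=1+\max_{l\le T/\gamma}\|\tilde f+\kappa^l\|\lesssim1.$$

Assume that $\|f_{\theta^l}\|\le C_0$ for $l<n$, and that $U_n\le T^{C_*}\epsilon\le1/T$, with $C_*$ chosen below. This holds for $n=0$.

Sum (23) over the steps and replace $\hat k$ by $k$. By (9), for every neuron,

$$u_i^n=v_i^n+O(T\epsilon)\qquad\text{with}\qquad\|v_i^n\|_*\lesssim T. \tag{24}$$

In particular, the neurons outside $I$ contribute $O(TK^{-s})$ to the output. Taylor's formula on $I$ and Lemma B.2 give

$$f_{\theta^n}=f+\kappa^n+\mathbb E_I(b^nu^n)+O(T\epsilon+U_n^2). \tag{25}$$

Thus $\|f_{\theta^n}\|\le C_0$.

*The next step.* For $i\in I$ we have $S_i'(\hat h_i^n)=b_i^n+S_i''(h_i^n)u_i^n+O(U_n^2)$. Set $c_i^n=\kappa^nS_i''(h_i^n)$. With (25), at each sample,

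$$(f_{\theta^n}-y)\,S_i'(\hat h_i^n)=\zeta_{i,1}^n+\zeta_{i,2}^nu_i^n+b_i^n\,\mathbb E_I(b^nu^n)+c_i^nu_i^n+O(T\epsilon+U_n^2).$$

Insert this into (23) and replace $\hat k$ by $k$, at the cost $O(\gamma\epsilon)$.

- By Lemma B.1 with $v=1$, the kernel average of $\zeta_{i,1}^n$ is $\mathcal K[\tilde p\,\kappa^nb_i^n]+O(\epsilon)$. Its main term cancels against the update of $h_i^n$ in (10).
- The function $\zeta_{i,2}^n$ has conditional mean zero given $x$. Lemma B.1 is uniform in $v$, so it applies to $v_i^n$ from (24). The kernel average of $\zeta_{i,2}^nu_i^n$ is therefore $O(T\epsilon)$.

We obtain

$$u_i^{n+1}=u_i^n-\gamma\,\mathcal K_{\mu_N}\big[b_i^n\,\mathbb E_I(b^nu^n)+c_i^nu_i^n\big]+\gamma\,O(T\epsilon+U_n^2),\qquad i\in I,$$

and the same identity holds at all earlier steps. By (12) and (18), Lemma A.3 applies with $\Omega=I$ and $\mu=\mu_N$. It gives

$$U_{n+1}\le T^{C_4}(\epsilon+U_n^2),$$

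with $C_4$ independent of $C_*$. Choose $C_*=C_4+1$ and require $\epsilon\le T^{-2C_*}$. Then $U_n^2\le\epsilon$ and $U_{n+1}\le T^{C_*}\epsilon\le1/T$, which closes the induction.

The claim follows from (25) and Theorem A.1. ∎

## C Kernels

### C.1 Expectation

**Lemma C.1.** *In the settings of Theorems 2.2 and 2.4, the kernel (4) is localized.*

*Proof.* By Mehler's formula, $G(\rho)=\sum_{\nu\ge1}\pi_\nu\rho^\nu$ with $\pi_\nu\ge0$, $\sum\pi_\nu=1$ and $G^{(\nu)}(1)=\mathbb E\psi^{(\nu)}(\xi)^2<\infty$. As in Liang & Tran-Bach (2022), we read $G^{\circ\ell}(\rho)=\mathbb E\rho^{Y_\ell}$ as the generating function of a Galton–Watson process. Here $Y_\ell\ge1$, the offspring mean is $\chi$, and all offspring moments are finite.

In both cases, $\Sigma$ is then nonnegative, positive semidefinite and rotation invariant, with unit diagonal. With $u=x-y$, the upper bound in (8) follows from

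$$|\nabla_u^\nu\Sigma|\lesssim K^\nu(1+K|u|)^{-2d},\qquad\nu\le d,\quad|u|\le2. \tag{26}$$

*Case (F).* Here $\Sigma=\mathbb Ee^{-YK^2|u|^2/2}$ with $Y=Y_{L-1}$. Jensen's inequality gives the lower bound in (8). Moreover, $|\nabla_u^\nu\Sigma|\lesssim K^\nu\,\mathbb E[Y^{\nu/2}]\,e^{-K^2|u|^2/4}$, which implies (26).

*Case (G).* Here $\Sigma=\mathbb E(1-|u|^2/4)^Y$ with $Y=Y_L$ and $\mathbb EY=K^2$. For $|u|\le1$, Jensen's inequality gives $\Sigma\ge e^{-K^2|u|^2/2}$.

For $\nu\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|Y_{\ell+1}-\chi Y_\ell\|_{L_\nu}\lesssim\|Y_\ell\|_{L_\nu}^{1/2}$. So $M_\ell=\chi^{-\ell}\|Y_\ell\|_{L_\nu}\ge1$ satisfies $M_{\ell+1}\le(1+C\chi^{-\ell/2})M_\ell$. Therefore

$$\mathbb EY_\ell^\nu\lesssim\chi^{\nu\ell}. \tag{27}$$

Next, we show that

$$\mathbb Ee^{-tY}\lesssim(1+K^2t)^{-d},\qquad0<t\le1. \tag{28}$$

We may assume $K^2t\ge1$. Let $\ell\le L$ be minimal with $\chi^\ell t\ge1$. By (27) and the Paley–Zygmund inequality, $\Pr[Y_\ell\ge\chi^\ell/2]\gtrsim1$. Hence $G^{\circ\ell}(e^{-t})\le\rho_0$ for a constant $\rho_0<1$. The iterates of $\rho_0$ under $G$ tend to zero, and $G'(0)<\chi^{-d}$ by (7). Thus

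$$\mathbb Ee^{-tY}\le G^{\circ(L-\ell)}(\rho_0)\lesssim\chi^{-d(L-\ell)}\lesssim(K^2t)^{-d},$$

which proves (28).

Finally, the chain rule gives

$$\big|\nabla_u^\nu(1-\tfrac14|u|^2)^Y\big|\lesssim\sum_{\nu/2\le i\le\nu}Y^i|u|^{2i-\nu}e^{-Y|u|^2/4}\lesssim Y^{\nu/2}e^{-Y|u|^2/8}.$$

If $K|u|\le1$, the expectation of the right hand side is $O(K^\nu)$ by (27). Otherwise it is $\lesssim|u|^{-\nu}\,\mathbb Ee^{-Y|u|^2/16}$, and (28) yields (26). ∎

### C.2 Concentration

**Lemma C.2.** *Let $m\ge K$. There is a $C_\psi\ge2$, depending only on $\psi$, such that in both settings, with probability at least $1-1/(2K)$,*

$$\operatorname{Lip}(\phi^L)\lesssim C_\psi^LK,\qquad\|\hat\Sigma-\Sigma\|\lesssim C_\psi^L\sqrt{\log m/m}.$$

*Proof.* By (D4), except with probability $Le^{-m/2}$, all $W^\ell$ have norm at most $3\sqrt m$. This gives the Lipschitz bound.

Fix $x,y$. Let $e_\ell$ be the largest entrywise difference between the Gram matrix of $\phi^\ell(x),\phi^\ell(y)$ and its infinite width limit. Given the preceding layers, each entry of the next Gram matrix is a mean of $m$ bounded i.i.d. terms. By (D3), its conditional expectation differs from its limit by at most $(\|\dot\psi\|^2+\|\psi\|\|\ddot\psi\|)e_\ell$. In the first layer, the expectation equals the limit.

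Hoeffding's inequality now gives

$$e_1\le C\sqrt{\log m/m},\qquad e_{\ell+1}\le C_\psi e_\ell+C\sqrt{\log m/m}.$$

For large $C$, these bounds hold for all layers and all pairs in an $m^{-2}$-net, except with probability $m^{-2}$. Since $|\phi^L|\lesssim1$, the Lipschitz bound extends the estimate to all pairs. ∎

### C.3 Convergence: Proof of Theorems 2.2 and 2.4

Set $\beta=0$ in case (F) and $\beta=2\log C_\psi/\log\chi$ in case (G). In both cases $C_\psi^L\lesssim K^\beta$. The assumption $\Delta\le(\log K)^{-C}$ implies $m\ge K$ and $N\ge TK^q$.

By Lemma C.1, the kernel is localized. By Lemma C.2, with probability at least $1-1/(2K)$, condition (22) holds with $\delta=CK^\beta\sqrt{\log m/m}$.

If $m\le K^{4(q+s+\beta)}$, then $\log m\lesssim T$. Otherwise $K^q\delta\lesssim K^{q+\beta}m^{-1/4}\le K^{-s}$. In either case $\epsilon\lesssim T\Delta$. Theorem B.3 therefore applies and gives (6). ∎

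## D Supplementary Material

We use the following standard results.

**(D1) Landau–Kolmogorov inequality.** For $r\ge2$, $\tau>0$ and $v\in C^r(\mathbb R)$,

$$\|v'\|\le C_r\big(\tau^{-1}\|v\|+\tau^{r-1}\|v^{(r)}\|\big).$$

**(D2) Bernstein inequality in Hilbert space** (Pinelis, 1994). Let $X_j$ be i.i.d. in a separable Hilbert space with $|X_j|\le M$ and $\mathbb E|X_j|^2\le V$. With probability at least $1-2e^{-t}$,

$$\Big|\frac1N\sum_{j=1}^NX_j-\mathbb EX_1\Big|\le C\Big(\sqrt{\frac{Vt}N}+\frac{Mt}N\Big).$$

**(D3) Gaussian interpolation** (Vershynin, 2018, Section 7.2). Let $X,X'$ be centered Gaussian vectors with covariances $A,A'$, and let $\Phi$ have bounded continuous second derivatives. Then

$$|\mathbb E\Phi(X)-\mathbb E\Phi(X')|\le\tfrac12\max_{i,j}|A_{ij}-A'_{ij}|\ \sup_x\sum_{i,j}|\partial_i\partial_j\Phi(x)|.$$

**(D4) Gaussian matrices** (Davidson & Szarek, 2001). A standard Gaussian matrix with $m$ rows and at most $m$ columns has spectral norm at most $3\sqrt m$, except with probability $e^{-m/2}$.

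## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. The merged-staircase property. COLT, 2022.
- S. Angenent. Nonlinear analytic semiflows. Proc. Roy. Soc. Edinburgh A, 1990.
- Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. ICLR, 2022a.
- Z. Chen, E. Vanden-Eijnden, J. Bruna. A functional-space mean-field theory of partially-trained three-layer neural networks. Preprint, 2022b.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys., 1973.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.
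- S. Drews, M. Kohler. On the universal consistency of an over-parametrized deep neural network estimate learned by gradient descent. arXiv:2208.14283, 2022.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.
- A. Javanmard, M. Mondelli, A. Montanari. Analysis of a two-layer neural network via displacement convexity. Ann. Statist., 2020.
- B. Keene, G. Welper. Approximation, estimation and optimization errors for a deep neural network. TMLR, OpenReview dzND5haNvA.
- T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. JASA, 2022.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- A. Nitanda, T. Suzuki. Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. ICLR, 2021.
- A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
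- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- A. Radhakrishnan, M. Belkin, C. Uhler. Wide and deep neural networks achieve consistency for classification. PNAS, 2023.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- C. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist., 1982.
- M. Tancik et al. Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS, 2020.
- R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
- J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026a.
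- J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026b.
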